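\documentclass[11pt,fleqn,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}[thm]{Assumption}

\newcommand{\E}{\mathsf E}
\newcommand{\e}{{\rm e}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\oP}{{\rm o}_{\mathsf P}}
\newcommand{\OP}{{\rm O}_{\mathsf P}}
\newcommand{\stk}{\stackrel{\rm P}{\longrightarrow}}
\newcommand{\verk}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\bewend}{\hspace*{2mm}\rule{3mm}{3mm}}

\title{An Elementary Derivation of the Limit Null Distribution of Tests Based on the Min--Characteristic Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small \noindent{\bf Abstract.} We give a short proof that the min--characteristic function statistic of Meintanis, Milo\v{s}evi\'c and Jim\'enez--Gamero converges under the null hypothesis to a weighted sum of chi--squared variables. The proof assumes an integrable weight, a finite first logarithmic moment, and asymptotically linear estimators with square--integrable influence functions. These assumptions are weaker than the original ones. The statistic is linearized term by term on the logarithmic scale, and no theory of $V$--statistics or empirical processes is used. The operator that determines the chi--squared weights is misstated in the original theorem (arXiv:2310.12348, Theorem 5.5). We prove the theorem with the correct operator, and show by a Pareto example that a correction is necessary.

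\medskip
\noindent{\it Keywords.} min--characteristic function; Goodness--of--fit test; Estimated parameters; Limit null distribution}

\section{Introduction}\label{sec_1}

The law of a positive random variable $X$ is determined by its min--characteristic function (minCF) $t\mapsto\E(\min\{1,tX\})$, $t>0$; see \cite{FS}. \cite{MMJ}, henceforth MMJ, use this fact to test the fit of scale--shape families such as the Weibull, Pareto and Fr\'echet families. Their statistic is a weighted $L^2$ distance between the empirical minCF of standardized data and the minCF of the standard member of the family. Their main result, Theorem 5.5, concerns its limit null distribution. (All our statements about MMJ refer to the arXiv version of October 2023.)

The difficulty is that estimated parameters appear inside a minimum, which is not everywhere differentiable. MMJ therefore appeal to Theorem 2.16 of \cite{dWR} on degenerate $V$--statistics with estimated parameters. To verify its conditions they bound the Hessian of a mean function, as well as moments of suprema over balls of parameters. Theorems of that type have substantial proofs of their own, based on covering a ball of local parameters; see \cite{CMO}, where the argument is carried out for kernels of arbitrary order. We know of no other proof for the minCF statistic.

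Here we linearize the underlying process directly. This general plan is standard for weighted $L^2$ statistics; see \cite{BE} and \cite{EFHM} for tests of the gamma and Weibull laws, and \cite{Durbin} for the form that the effect of estimation takes. The passage to logarithms is classical for scale--shape families, and the use of a Lipschitz bound with almost everywhere differentiability in place of smoothness is familiar from M--estimation \citep[Theorem 5.23]{vdV}. Our contribution is to observe that, for the minCF, these devices allow the remainder to be bounded one summand at a time. The function $\min\{1,\e^u\}$ is 1--Lipschitz, so the bounds are free of $t$, and each observation meets the corner of this function at a single value of $t$, which the integral ignores. Dominated convergence then replaces both the theorem of de Wet and Randles and the verification of its conditions. The conditions of MMJ on the density and on the tail of the weight are no longer needed, and their fourth logarithmic moment is reduced to a first.

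The calculation also shows that the operator displayed in Theorem 5.5 of MMJ is incorrect, chiefly because it leaves out the effect of estimating the shape parameter. That theorem is thus false as printed, and what we prove is its corrected form.

Section \ref{sec_2} fixes the notation, and Section \ref{sec_3} states the limit theorems. The Pareto example is in Section \ref{sec_4}, and Section \ref{sec_5} has some closing comments. The theorems and the claims about the example are proved in the Appendix.

\section{Goodness--of--fit tests based on standardized data}\label{sec_2}

Fix a distribution function (DF) $F_0$ on $(0,\infty)$, with minCF $\psi_0$. Given independent copies $X_1,\dots,X_n$ of $X>0$, the null hypothesis is that $X$ has DF $F_{c,\varphi}(x)=F_0((x/c)^\varphi)$ for some $c,\varphi>0$. For a weight $w\geq0$, let $L^2(w)$ be the Hilbert space with inner product $\langle f,g\rangle_w=\int_0^\infty f(t)g(t)w(t)\,dt$ and norm $\|\cdot\|_w$. For positive estimators $\widehat c_n$ and $\widehat\varphi_n$, the test statistic is
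\begin{equation}\label{stat}
\mathcal T_{n,w}=n\|\psi_n-\psi_0\|_w^2,\qquad
\psi_n(t)=\frac1n\sum_{j=1}^n\min\{1,t\widehat Y_j\},\qquad
\widehat Y_j=\Big(\frac{X_j}{\widehat c_n}\Big)^{\widehat\varphi_n}.
\end{equation}

MMJ use the maximum likelihood estimator (MLE), for which the true parameter $(c_0,\varphi_0)$ may be taken to be $(1,1)$. To see why, put $Y_j=(X_j/c_0)^{\varphi_0}$, which has DF $F_0$, and reparametrize by $(c',\varphi')=((c/c_0)^{\varphi_0},\varphi/\varphi_0)$. Then $(Y_j/c')^{\varphi'}=(X_j/c)^\varphi$. If $F_0$ has density $f_0$, then $F_{c,\varphi}$ has density $(\varphi/x)(x/c)^\varphi f_0((x/c)^\varphi)$. Hence the likelihood of the $Y_j$ at $(c',\varphi')$ is that of the $X_j$ at $(c,\varphi)$ times $\prod_j X_j/(\varphi_0Y_j)$, a factor free of $(c,\varphi)$. Whenever the MLE is well defined, the two samples therefore give the same $\widehat Y_j$.

Like MMJ, we state the null limit at $(c_0,\varphi_0)=(1,1)$. Apart from this reduction, our theorems do not require the estimators to be the MLE.

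\section{Limit null distribution and consistency of the test}\label{sec_3}

We write $\verk$ and $\stk$ for convergence in distribution and in probability as $n\to\infty$, and $\E_0$ for expectation when $X$ has DF $F_0$. For elements of $L^2(w)$, the symbol $\oP(1)$ refers to the norm.

\begin{ass}\label{weight}
The weight $w$ is measurable and nonnegative, and $0<\int_0^\infty w(t)\,dt<\infty$.
\end{ass}

\begin{ass}\label{linear}
There are functions ${\rm C},\Phi\in L^2(F_0)$ with $\E_0({\rm C}(X))=\E_0(\Phi(X))=0$ such that, under $F_0$,
\[
\sqrt n(\widehat c_n-1)=\frac1{\sqrt n}\sum_{j=1}^n{\rm C}(X_j)+\oP(1),\qquad
\sqrt n(\widehat\varphi_n-1)=\frac1{\sqrt n}\sum_{j=1}^n\Phi(X_j)+\oP(1).
\]
\end{ass}

\begin{thm}\label{main}
Let $X_1,X_2,\dots$ be independent with DF $F_0$. Suppose that Assumptions \ref{weight} and \ref{linear} hold and that $\E_0|\log X|<\infty$. Put
\begin{gather}
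\mu(t)=-t\,\E_0\big(X\,\ind\{tX<1\}\big),\qquad
\nu(t)=t\,\E_0\big(X\log X\,\ind\{tX<1\}\big),\nonumber\\
g(t,x)=\min\{1,tx\}-\psi_0(t)+\mu(t){\rm C}(x)+\nu(t)\Phi(x).\label{g}
\end{gather}
Then
\begin{equation}\label{limit}
\mathcal T_{n,w}\verk\sum_{i\geq1}\lambda_i\chi^2_{1i}.
\end{equation}
Here the $\chi^2_{1i}$ are squares of independent standard normal variables, and the $\lambda_i$ are the nonzero eigenvalues, with multiplicity, of the operator on $L^2(F_0)$ given by
\begin{equation}\label{A}
Aq(x)=\int_0^\infty h(x,y)q(y)\,dF_0(y),\qquad h(x,y)=\int_0^\infty g(t,x)g(t,y)w(t)\,dt.
\end{equation}
The $\lambda_i$ are positive, and $\sum_i\lambda_i=\E_0\|g(\cdot,X)\|_w^2<\infty$.
\end{thm}

\begin{rem}
Every case covered by the hypotheses of Theorem 5.5 of MMJ is covered by Theorem \ref{main}. Assumption \ref{linear} is their Assumption 5.2. Beyond our assumptions, they require that $w$ be positive and continuous, that $\int_1^\infty t^{8\varepsilon/(1-\varepsilon)}w(t)\,dt<\infty$ for some $\varepsilon\in(0,1)$, and that $\E_0(\log^4X)<\infty$. They also require a density $f_0$, continuous from the left endpoint of its support onwards, with $\int\log^\kappa(u)u^{\pm\rho}f_0^2(u)\,du<\infty$ for $\kappa=0,2$ and some $\rho\in(0,1)$.
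\end{rem}

\begin{rem}\label{printed}
In place of $h$, MMJ have the kernel $h_*(x,y)=\langle g_*(\cdot,x),g_*(\cdot,y)\rangle_w$, where
\[
g_*(t,x)=\min\{1,tx\}-\psi_0(t)-\mu(t){\rm C}(x),
\]
and their operator is $q\mapsto\int_0^\infty h_*(\cdot,y)q(y)\,dy$ on $L^2(w)$. There are thus three differences: the underlying measure, the sign of $\mu{\rm C}$, and the term $\nu\Phi$. On the first two points, \eqref{g} and \eqref{A} agree with the general theory; see equations (6)--(9) of \cite{CMO}. The term $\nu\Phi$ is lost in the proof of MMJ when $tc^{-\varphi}\int_0^{ct^{-1/\varphi}}x^\varphi f_0(x)\,dx$ is differentiated in $\varphi$ without differentiating $x^\varphi$.
\end{rem}

The same Lipschitz property gives a brief proof of the limit under alternatives, which is Theorem 5.8 of MMJ.

\begin{thm}\label{cons}
Let $X_1,X_2,\dots$ be independent copies of $X>0$, with $\E|\log X|<\infty$. Suppose that Assumption \ref{weight} holds and that $(\widehat c_n,\widehat\varphi_n)\stk(c_X,\varphi_X)\in(0,\infty)^2$. Then $\mathcal T_{n,w}/n\stk\|\psi_X-\psi_0\|_w^2$, where $\psi_X$ is the minCF of $(X/c_X)^{\varphi_X}$.
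\end{thm}

A minCF is continuous and determines the law. If $w>0$, this limit is therefore positive for every alternative to which the theorem applies, and the test is consistent against those alternatives.

\section{Calculation for the Pareto distribution}\label{sec_4}

The differences listed in Remark \ref{printed} affect the limit law. We show this for the Pareto family, where ${\rm C}\equiv0$ and the sign of $\mu{\rm C}$ plays no role.

\begin{prop}\label{pareto}
Let $F_0(x)=1-1/x$ for $x\geq1$, let $w(t)=\min\{1,\e^{1-t}\}$, and use the MLE. Then the hypotheses of Theorem 5.5 of MMJ hold, with ${\rm C}\equiv0$ and $\Phi(x)=1-\log x$, and the limit law of $\mathcal T_{n,w}$ has mean $1/81$. On the other hand:
\begin{itemize}
\item[(a)] the formula $q\mapsto\int_0^\infty h_*(\cdot,y)q(y)\,dy$ does not define an operator on $L^2(w)$;
\item[(b)] the eigenvalues of the kernel $h_*$ have sum $1/27$ with respect to the measure $dF_0(y)$, and sum at least $2/27$ with respect to the measure $w(y)\,dy$.
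\end{itemize}
\end{prop}

Since $\sum_i\lambda_i\chi^2_{1i}$ has mean $\sum_i\lambda_i$, neither choice of measure in (b) gives the right limit with the kernel $h_*$.

\section{Conclusion and outlook}\label{sec_5}

Under the assumptions of Theorem \ref{main}, the null limit follows from a first order expansion, dominated convergence, the classical law of large numbers and central limit theorem, and the spectral theorem for compact operators. The correction does not affect critical values obtained by simulating $\mathcal T_{n,w}$ under $F_0$, as in the Monte Carlo study of MMJ. It does matter for any future use of the eigenvalues, such as the computation of asymptotic critical values or approximate Bahadur slopes.

\section{Appendix}

Throughout, put
\[
k(u)=\min\{1,\e^u\},\qquad \dot k(u)=\e^u\ind\{u<0\},\qquad \omega(u,\delta)=\min\{1,\delta\}+\ind\{|u|\leq\delta\}.
\]
We have $k(u+d)-k(u)=\int_0^d\dot k(u+v)\,dv$. The function $\dot k$ takes values in $[0,1]$ and is 1--Lipschitz on each side of the origin. Hence $k$ is 1--Lipschitz, and
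\begin{equation}\label{key}
|k(u+d)-k(u)-d\,\dot k(u)|\leq|d|\,\omega(u,\delta)\qquad\text{whenever }|d|\leq\delta.
\end{equation}
We also write $Z_j=\log X_j$, $L_j=1+|Z_j|$ and $u_j(t)=\log(tX_j)$.

\bigskip
\noindent{\sc Proof of Theorem \ref{main}:}
Let $a_n=\widehat\varphi_n\log\widehat c_n$, $b_n=\widehat\varphi_n-1$ and $\varepsilon_n=\max\{|a_n|,|b_n|\}$. By Assumption \ref{linear}, $a_n=(\widehat c_n-1)(1+\oP(1))$ and $\sqrt n\,\varepsilon_n=\OP(1)$. Moreover
\[
\log(t\widehat Y_j)=u_j(t)+d_j,\qquad d_j=b_nZ_j-a_n,\qquad |d_j|\leq\varepsilon_nL_j.
\]
Expanding each term of $\psi_n=n^{-1}\sum_jk(u_j+d_j)$ to first order, we write
\begin{equation}\label{expand}
\psi_n=\frac1n\sum_{j=1}^nk(u_j)+a_n\mu_n+b_n\nu_n+R_n,
\end{equation}
where $\mu_n=-n^{-1}\sum_j\dot k(u_j)$ and $\nu_n=n^{-1}\sum_jZ_j\dot k(u_j)$.

\medskip
\noindent\underline{Step 1: the remainder.}
The event $\{\varepsilon_n\leq n^{-1/4}\}$ has probability tending to one. On this event, \eqref{key} and the triangle inequality give
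\[
\|R_n\|_w\leq\varepsilon_nB_n,\qquad B_n=\frac1n\sum_{j=1}^nL_j\,\big\|\omega(u_j(\cdot),n^{-1/4}L_j)\big\|_w.
\]
For fixed $X_1$, the quantity $\omega(u_1(t),n^{-1/4}L_1)$ is at most $2$ and tends to $0$ for every $t\neq1/X_1$. Since $w$ and $L_1$ are integrable, dominated convergence, first in $t$ and then in $X_1$, yields
\[
\E_0(B_n)=\E_0\Big(L_1\big\|\omega(u_1(\cdot),n^{-1/4}L_1)\big\|_w\Big)\longrightarrow0.
\]
Thus $B_n=\oP(1)$, and so $\sqrt n\,\|R_n\|_w=\oP(1)$.

\medskip
\noindent\underline{Step 2: the linear terms.}
For each $t$, the strong law of large numbers gives $\mu_n(t)\to\mu(t)$ and $\nu_n(t)\to\nu(t)$ almost surely. By Fubini's theorem, with probability one this holds for almost all $t$. Both $|\mu_n(t)|$ and $|\nu_n(t)|$ are at most $\sup_m m^{-1}\sum_{j\leq m}L_j$, which is almost surely finite and free of $t$. By dominated convergence, $\mu_n\to\mu$ and $\nu_n\to\nu$ in $L^2(w)$ almost surely. Inserting this, Step 1 and Assumption \ref{linear} in \eqref{expand}, we obtain
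\[
\sqrt n(\psi_n-\psi_0)=G_n+\oP(1),\qquad G_n=\frac1{\sqrt n}\sum_{j=1}^ng(\cdot,X_j).
\]
Hence $\mathcal T_{n,w}^{1/2}=\|G_n\|_w+\oP(1)$, and it remains to find the limit law of $\|G_n\|_w^2$.

\medskip
\noindent\underline{Step 3: the limit law.}
This step is the usual diagonalization, included for completeness. As $|\mu|\leq1$ and $|\nu|\leq\E_0|\log X|$, we have $\E_0\|g(\cdot,X)\|_w^2<\infty$. So $Sf(x)=\langle g(\cdot,x),f\rangle_w$ defines a Hilbert--Schmidt operator $S:L^2(w)\to L^2(F_0)$, and $A=SS^*$. Take an orthonormal basis $(e_i)$ of $L^2(w)$ with $S^*Se_i=\lambda_ie_i$. Then $\lambda_i\geq0$, $\sum_i\lambda_i=\E_0\|g(\cdot,X)\|_w^2$, and the nonzero $\lambda_i$ are the nonzero eigenvalues of $SS^*$, with the same multiplicities. By Parseval's identity,
\[
\|G_n\|_w^2=\sum_{i\geq1}\Big(\frac1{\sqrt n}\sum_{j=1}^nSe_i(X_j)\Big)^2.
\]
The variables $Se_i(X)$ are centred, because $\E_0(g(t,X))=0$, and they are uncorrelated with variances $\lambda_i$. By the central limit theorem in $\mathbb R^m$, the sum of the first $m$ squares converges in distribution to $\sum_{i\leq m}\lambda_i\chi^2_{1i}$. For every $n$, the sum of the remaining squares has mean $\sum_{i>m}\lambda_i$, so omitting it changes the characteristic function at $\tau$ by at most $|\tau|\sum_{i>m}\lambda_i$. Letting $n\to\infty$ and then $m\to\infty$ proves \eqref{limit}.\bewend

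\bigskip
\noindent{\sc Proof of Theorem \ref{cons}:}
Let $\widetilde\psi_n(t)=n^{-1}\sum_j\min\{1,t(X_j/c_X)^{\varphi_X}\}$. Since $k$ is 1--Lipschitz,
\[
\sup_{t>0}|\psi_n(t)-\widetilde\psi_n(t)|\leq|\widehat\varphi_n-\varphi_X|\,\frac1n\sum_{j=1}^n|Z_j|+|\widehat\varphi_n\log\widehat c_n-\varphi_X\log c_X|\stk0.
\]
As $0\leq\widetilde\psi_n\leq1$, the argument of Step 2 gives $\|\widetilde\psi_n-\psi_X\|_w\to0$ almost surely. Hence $\|\psi_n-\psi_X\|_w\stk0$, and the claim follows.\bewend

\bigskip
\noindent{\sc Proof of Proposition \ref{pareto}:}
Here the $Z_j$ are standard exponential, and $f_0(u)=u^{-2}$ on $[1,\infty)$. The conditions of MMJ on $w$, on $f_0$ and on $\E_0(\log^4X)$ are therefore immediate. For $n\geq2$ the MLE is given by
\[
\log\widehat c_n=\min_jZ_j,\qquad 1/\widehat\varphi_n=\frac1n\sum_{j=1}^nZ_j-\min_jZ_j.
\]
Since $n\min_jZ_j$ is standard exponential, Assumption \ref{linear} holds with ${\rm C}\equiv0$ and $\Phi(x)=1-\log x$. In particular $g=g_*+\nu\Phi$ and $\E_0(\Phi^2(X))=1$.

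For $t\geq1$, both $g_*(t,X)$ and $\nu(t)$ vanish. For $t<1$, put $s=-\log t$. Direct integration gives
\begin{gather*}
\psi_0(t)=t(1+s),\qquad \E_0\big(\min\{1,tX\}^2\big)=2t-t^2,\qquad \nu(t)=t\int_0^sz\,dz=\frac{ts^2}2,\\
\E_0\big(g_*(t,X)\Phi(X)\big)=t\int_0^s(1-z)\,dz+\int_s^\infty(1-z)\e^{-z}\,dz=-\frac{ts^2}2.
\end{gather*}
Consequently
\[
\E_0\big(g_*^2(t,X)\big)=2t-t^2-t^2(1+s)^2,\qquad \E_0\big(g^2(t,X)\big)=\E_0\big(g_*^2(t,X)\big)-\frac{t^2s^4}4.
\]
Now $w=1$ on $(0,1)$ and $\int_0^1t^2(-\log t)^m\,dt=m!/3^{m+1}$, so
\[
\E_0\|g_*(\cdot,X)\|_w^2=\frac23-\frac{17}{27}=\frac1{27},\qquad
\E_0\|g(\cdot,X)\|_w^2=\frac1{27}-\frac2{81}=\frac1{81}.
\]
By Theorem \ref{main}, the second number is the mean of the limit law.

For (a), note that $h_*$ is bounded and that $h_*(x,y)\to\|1-\psi_0\|_w^2>0$ as $x,y\to\infty$. The constant function $1$ belongs to $L^2(w)$, but $\int_0^\infty h_*(x,y)\,dy=\infty$ for all large $x$.

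For (b), the factorization in Step 3 shows that the eigenvalues of $h_*$ with respect to a finite measure $M$ have sum $\int\|g_*(\cdot,x)\|_w^2\,dM(x)$. For $M=F_0$ this is $1/27$. For $t,x\in(0,1)$ we have $|g_*(t,x)|=t(1+s-x)\geq ts$, so for $dM(x)=w(x)\,dx$ the sum is at least $\int_0^1t^2\log^2t\,dt=2/27$.\bewend

\begin{thebibliography}{9}

\bibitem[Betsch and Ebner(2019)]{BE}
Betsch, S. and Ebner, B. (2019). A new characterization of the Gamma distribution and associated goodness-of-fit tests. {\it Metrika}, 82:779--806. arXiv:1806.06028.

\bibitem[Cupari\'c et al.(2020)]{CMO}
Cupari\'c, M., Milo\v{s}evi\'c, B., and Obradovi\'c, M. (2020). Asymptotic distribution of certain degenerate V- and U-statistics with estimated parameters. arXiv:2012.11020.

\bibitem[de Wet and Randles(1987)]{dWR}
de Wet, T. and Randles, R. H. (1987). On the effect of substituting parameter estimators in limiting $\chi^2$ $U$ and $V$ statistics. {\it The Annals of Statistics}, 15:398--412.

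\bibitem[Durbin(1973)]{Durbin}
Durbin, J. (1973). Weak convergence of the sample distribution function when parameters are estimated. {\it The Annals of Statistics}, 1:279--290.

\bibitem[Ebner et al.(2022)]{EFHM}
Ebner, B., Fischer, A., Henze, N., and Mayer, C. (2022). Weibull or not Weibull? arXiv:2206.06643.

\bibitem[Falk and Stupfler(2021)]{FS}
Falk, M. and Stupfler, G. (2021). The min-characteristic function: characterizing distributions by their min-linear projections. {\it Sankhy\=a A}, 83:254--282.

\bibitem[Meintanis et al.(2023)]{MMJ}
Meintanis, S., Milo\v{s}evi\'c, B., and Jim\'enez--Gamero, M. D. (2023). Goodness--of--fit tests based on the min--characteristic function. arXiv:2310.12348.

\bibitem[van der Vaart(1998)]{vdV}
van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}

\end{document}
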